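# The Approximation Threshold of Unbalanced MAX DIRECTED BISECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the MAX τ-DICUT problem, i.e., choosing exactly $\tau n$ of the $n$ vertices of a weighted directed graph so as to maximize the weight of the arcs leaving them. Here $\tau\le\frac12$ is a fixed rational number, and $\tau=\frac12$ gives MAX $\frac n2$-DIRECTED-BISECTION. For small $\tau$, the best previous guarantee we know of is the ratio $\frac12$ obtained by linear programming. We present a randomized polynomial-time algorithm whose guarantee exceeds $\frac12$ for every fixed $\tau$ and is at least
$$\frac12+\Big(\frac34-o(1)\Big)\Big(\frac{\tau\ln(1/\tau)}{\pi}\Big)^{1/3}\qquad\text{as }\tau\to0 .$$
We also prove a matching NP-hardness result, with the same constant $\frac34$, under the Small-Set Expansion Hypothesis.

**Key words:** MAX $\frac n2$-DIRECTED-BISECTION, Given sizes of parts, Approximation threshold, Semidefinite programming, Small-set expansion.

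## 1. Introduction

Let $G=(V,A)$ be a loopless directed graph on $n$ vertices with nonnegative arc weights $w_{ij}$. For $S\subseteq V$, let $w(S)$ be the total weight of the arcs from $S$ to $V\setminus S$. For a fixed rational $\tau\in(0,1)$, the problem MAX τ-DICUT asks for a set of $k=\tau n$ vertices maximizing $w(S)$, where $k$ is assumed to be an integer. The case $\tau=\frac12$ is MAX $\frac n2$-DIRECTED-BISECTION (MDB). Reversing all arcs exchanges $\tau$ and $1-\tau$, so we take $\tau\le\frac12$. A randomized algorithm has performance ratio $\alpha$ if the expected value of its output is always at least $\alpha$ times the optimum $w^*$.

Without the size constraint, Goemans and Williamson [9] obtained the ratio 0.796 by semidefinite programming (SDP), and Feige and Goemans [6] obtained 0.859. Brakensiek et al. [4] placed the optimal ratio between 0.87446 and 0.87461 under the Unique Games Conjecture. With the size constraint, Ageev et al. [1] obtained $\frac12$ for every $k$ by linear programming. For MDB this was raised to 0.6440 by Halperin and Zwick [11] and to 0.6458 by Xu et al. [20]. Unbalanced partition problems are treated by the same method in [11, 12]. Raghavendra and Tan [18] and Austrin et al. [2] later showed how to control the size of the cut with the Lasserre hierarchy, and Wu et al. [19] applied this to MDB.

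The advance made in [11, 20] is a gain over the ratio $\frac12$ when the two parts are equal. We ask how fast this gain decays as the parts become unequal. For undirected cuts the ratio stays above 0.85 for every fixed $\tau$ [3, 18]. Ghoshal and Lee [7, 8] studied the dependence on $\tau$ for general Boolean constraints. Their bounds lose constant or logarithmic factors, so they do not detect an additive gain over $\frac12$.

Throughout the paper, let
$$L=\ln\frac1\tau,\qquad \lambda=\Big(\frac{\tau L}{\pi}\Big)^{1/3}.$$
We obtain the ratio $\frac12+\frac{\tau^2}{40}$ for every fixed $\tau\le \frac12$, and the ratio $\frac12+(\frac34-o(1))\lambda$ as $\tau\to0$. Under the Small-Set Expansion Hypothesis (SSEH) of [16], we show that the ratio $\frac12+(\frac34+o(1))\lambda$ is NP-hard to achieve. No numerical computation is used.

The algorithm combines conditioning (cf. [2, 18]) with three ingredients of [20], namely mapping (cf. [6]), linear randomized rounding (cf. [11]), and swapping. Vertices with small marginals are rounded with a high Gaussian threshold (cf. [5]). The reduction uses tuples of vertices of a small-set expansion instance, as in [13, 16, 17], and its layout resembles the symmetry-gap examples of [15]. What is new is the choice of mapping, the use of two tuple lengths, and estimates on both sides that preserve the leading constant.

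In Section 2 we present the relaxation and the algorithm. Section 3 gives the performance guarantees and Section 4 the matching hardness result. Section 5 contains some discussion.

## 2. Raghavendra–Tan Relaxation and Our Algorithm

We scale the weights so that they sum to 1. A random $k$-set then shows that $w^*\ge\tau(1-\tau)\ge\tau/2$. Put $\varepsilon=(\tau/10)^8$. We assume $n\ge2/\varepsilon$, since smaller instances can be solved by enumeration. We write $\bar p=1-p$, let $\Phi$ be the standard normal distribution function, and put $\bar\Phi=1-\Phi$.

We use the following result of Raghavendra and Tan [18, Theorem 4.6 and Fact 4.3]. For every $\zeta>0$, one can compute in time $n^{\mathrm{poly}(1/\zeta)}$ a joint distribution for each pair of $0$–$1$ variables "$i\in S$", "$j\in S$", with these properties:

- the marginals are consistent and sum to $k$;
- the covariance matrix is positive semidefinite, and its entries have average absolute value at most $\zeta$;
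- $\sum w_{ij}\Pr[i\in S,\ j\notin S]\ge w^*-\zeta$.

As in [2], we need correlations rather than covariances to be small.

**Lemma 2.1.** *In time $n^{\mathrm{poly}(1/\tau)}$ one can find numbers $p_i\in(0,1)$ with $\sum p_i=k$ and unit vectors $v_i$ with $\sum_{i,j}|v_i\cdot v_j|\le\varepsilon n^2$ such that the quantities*
$$\rho_{ij}=-v_i\cdot v_j,\qquad \sigma_{ij}=\sqrt{p_i\bar p_ip_j\bar p_j},\qquad z_{ij}=p_i\bar p_j+\rho_{ij}\sigma_{ij}$$
*satisfy $\sum w_{ij}z_{ij}\ge(1-\varepsilon)w^*$ and*
$$\max\{0,p_i-p_j\}\le z_{ij}\le\min\{p_i,\bar p_j\}.\tag{2.1}$$

*Proof.* Apply the quoted result with $\zeta=\varepsilon^2\tau/16$. In each pair distribution, replace each variable, independently with probability $\varepsilon/4$, by a fresh Bernoulli($\tau$) variable.

The new marginals $p_i$ still sum to $k$, and the objective is at least $(1-\varepsilon/4)^2(w^*-\zeta)\ge(1-\varepsilon)w^*$. Off-diagonal covariances are multiplied by $(1-\varepsilon/4)^2$, and each variance is at least this multiple of its old value. So the covariance matrix remains positive semidefinite. Moreover, every variance is now at least $\varepsilon\tau/8$.

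Let the $v_i$ be Gram vectors of the correlation matrix. The average of $|v_i\cdot v_j|$ is at most $8\zeta/(\varepsilon\tau)+1/n\le\varepsilon$. Finally, $z_{ij}$ is the probability of "$i\in S,\ j\notin S$", which gives (2.1). □

**Algorithm 2.1**

Step 0. **Initialization:** Choose a mapping $f$ and a threshold function $t$ on $(0,1)$ such that $0\le f(p)\le\bar\Phi(t(p))$ and, for some constant $\gamma$, $f(p)\le(1-\gamma)p+\gamma\tau$.

Step 1. **SDP Solving:** Compute the $p_i$ and $v_i$ of Lemma 2.1.

Step 2. **Mapping:** Let $x_i=f(p_i)$ and $t_i=t(p_i)$. Then $\sum x_i\le k$, so
$$\eta:=\frac{k-\sum x_i}{n-\sum x_i}\in[0,\tau].$$
Choose a probability $\nu$, which may depend on $\eta$.

Step 3. **Randomized Rounding:**

(a) Draw a standard Gaussian vector $g$ and let $X_i=g\cdot v_i$. Put each $i$ in $S_0$, independently given $g$, with probability
$$Y_i=x_i\,\mathbf 1[X_i\ge t_i]/\bar\Phi(t_i).$$
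Form $S$ by adding each remaining vertex to $S_0$ independently with probability $\eta$.

(b) With probability $\nu$, discard this set and instead put each $i$ in $S$ independently with probability $p_i$.

Step 4. **Vertex Swapping:** Add or delete uniformly random vertices to obtain a set $\tilde S$ of size $k$.

**Lemma 2.2.** *If $0\le\alpha\le1$ and $\Pr[i\in S,\ j\notin S]\ge\alpha z_{ij}$ for every arc, then $E[w(\tilde S)]\ge(\alpha-\tau^2/1000)\,w^*$.*

*Proof.* Both branches of Step 3 have $E|S|=k$. By the Hermite expansion, a function of $X_i$ and a function of $X_j$ have correlation at most $|v_i\cdot v_j|$. Hence in both branches $\mathrm{Var}\,|S|\le\sum_{i,j}|v_i\cdot v_j|\le\varepsilon n^2$.

Given $S$, Step 4 moves any particular vertex with probability at most $\big||S|-k\big|/k$. Its expected cost is therefore at most $2\sqrt\varepsilon/\tau\le4\sqrt\varepsilon\,w^*/\tau^2$. The claim follows from $\varepsilon+4\sqrt\varepsilon/\tau^2\le\tau^2/1000$. □

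## 3. Approximation of MAX τ-DICUT

By Lemma 2.2 it suffices to study a single arc $(i,j)$. We drop the subscripts from $z,\rho,\sigma$ and write
$$p=p_i,\quad q=p_j,\quad x=x_i,\quad y=x_j,\quad P=\Pr[i\in S_0,\ j\notin S_0]=E[Y_i(1-Y_j)].$$
Then $z=p\bar q+\rho\sigma$, and (2.1) becomes
$$-\min\{p\bar q,\ \bar pq\}\le\rho\sigma\le\min\{pq,\ \bar p\bar q\}.\tag{3.1}$$
By the description of Step 3,
$$\Pr[i\in S,\ j\notin S]=(1-\nu)(1-\eta)\big[(1-\eta)P+\eta(1-y)\big]+\nu p\bar q.\tag{3.2}$$

We begin with the mapping $p\mapsto p/(1+p)$.

**Lemma 3.1.** *Suppose that $x=p/(1+p)$, $y=q/(1+q)$ and $t_i=t_j=0$. If $p,q\ge\theta\ge0$, then $P\ge(\frac12+\frac{\theta^2}{32})z$.*

*Proof.* Put $D=(1+p)(1+q)\le4$. Since $\Pr[X_i\ge0,X_j\ge0]=\frac14-\frac1{2\pi}\arcsin\rho$,
$$P=\frac pD\Big(1+\frac2\pi\,q\arcsin\rho\Big).$$

First let $\rho\le0$. By (3.1), $|\rho|\le\bar pq/\sigma=\sigma/(p\bar q)$, so $z\le p\bar q(1-\rho^2)$. Also
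$$1+\tfrac2\pi q\arcsin\rho\ \ge\ 1-q|\rho|\ \ge\ \sqrt{(1-q^2)(1-\rho^2)}\ \ge\ (1-\rho^2)\sqrt{1-q^2}.$$
Using $D\le2(1+q)$, we get $P\ge z/(2\sqrt{1-q^2})\ge(\frac12+\frac{q^2}4)z$.

For $\rho\ge0$ we have $P\ge P':=\frac pD(1+\frac2\pi q\rho)$. Both $P'$ and $z$ are affine in $\rho$, and the case $\rho=0$ has been treated. So it remains to check $P'$ at the largest $\rho$ allowed by (3.1).

If $p+q\le1$, then at that point $z=p$ and $\rho^2=pq/(\bar p\bar q)$. Thus $\rho\ge\theta$ and $\rho\ge\rho^2\ge pq/\bar p$. Since $q\le\bar p$,
$$q\rho+(1-p-q)\ \ge\ pq\cdot\frac q{\bar p}+pq\Big(1-\frac q{\bar p}\Big)=pq .$$
Therefore
$$\frac{P'}z-\frac12=\frac{\frac4\pi q\rho+(1-p-q)-pq}{2D}\ \ge\ \frac{(\frac4\pi-1)q\rho}8\ \ge\ \frac{\theta^2}{32}.$$

If $p+q\ge1$, then at that point $z=\bar q$ and $pq\rho=\sigma\ge\bar p\bar q$. Also $q^2\ge\bar pq$ and $\max\{p,q\}\ge\frac12$. Therefore
$$\frac{P'}z-\frac12=\frac{\frac4\pi pq\rho+(1+p)q^2-\bar p}{2(1+p)(1-q^2)}\ \ge\ \frac{pq^2}4\ \ge\ \frac{\theta^2}8.\qquad\square$$

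This already improves on $\frac12$ for all $\tau$.

**Theorem 3.2.** *For every fixed $\tau\le\frac12$, Algorithm 2.1 with $f(p)=p/(1+p)$, $t\equiv0$ and $\nu=\eta/(1+\eta)$ has performance ratio at least $\frac12+\frac{\tau^2}{40}$.*

*Proof.* By concavity of $f$ we have $k/2\le\sum x_i\le n\tau/(1+\tau)$. Hence $\tau^2\le\eta\le\frac13$.

Consider an arc with $z>0$ and put $s=1-z$. By (2.1), $p\bar q\ge z(1-s)$ and $1-y=1/(1+q)\ge z/(1-s^2)$. By Lemma 3.1, $P\ge z/2$. Substituting these bounds in (3.2) gives
$$(1+\eta)\Big(\frac{\Pr[i\in S,\ j\notin S]}z-\frac12\Big)\ \ge\ \eta\Big[\frac{1-\eta}2-s+\frac{(1-\eta)s^2}{1-s^2}\Big].$$
The bracket is at least $\frac13-s+\frac23(s^2+s^4)$. Since $s^4\ge\frac{s^2}2-\frac1{16}$, this is at least $(s-\frac12)^2+\frac1{24}$. So Lemma 2.2 applies with $\alpha=\frac12+\frac{\tau^2}{32}$. □

For the rest of this section $\tau$ is sufficiently small. Asymptotic notation refers to $\tau\to0$ and is uniform over all instances and arcs. We take
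$$\theta=\lambda^{2/5},\qquad\nu=\tfrac32\lambda,$$
and modify the mapping near both ends of the interval:

| Type of vertex | Range | $f(p)$ | $t(p)$ |
|---|---|---|---|
| low | $p\le\theta$ | $(1-\lambda)p+\lambda\tau$ | $\bar\Phi^{-1}(4f(p))$ |
| middle | $\theta<p<1-8\lambda$ | $p/(1+p)$ | $0$ |
| high | $p\ge1-8\lambda$ | $p/2$ | $0$ |

The conditions of Step 0 hold with $\gamma=\lambda$. A low vertex has $\lambda\tau\le f(p)\le\theta$. Since $\bar\Phi^{-1}(u)\sim\sqrt{2\ln(1/u)}$ as $u\to0$, its threshold satisfies
$$t=\Theta(\sqrt L),\qquad\text{and}\qquad t\ge(1-o(1))\sqrt{2L}\ \text{ if }p\le\tau L.\tag{3.3}$$

Suppose that exactly one end of the arc is low, and let $t$ be its threshold. Let $X,X'$ be standard Gaussians with correlation $\rho$, and put $m=E[\operatorname{sgn}X'\mid X\ge t]$. Whichever end is low, $E[Y_iY_j]=xy(1-m)$, so
$$P=x(1-y+ym).\tag{3.4}$$

Let $\psi=2\Phi-1$. This function is increasing, is concave on $[0,\infty)$, and has $\psi'(0)=\sqrt{2/\pi}$. From $E[\operatorname{sgn}X'\mid X]=\psi(\rho X/\sqrt{1-\rho^2})$ we obtain
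$$m\ge\psi(\rho t)\ \text{ if }\rho\ge0,\qquad m\ge-2|\rho|t\ \text{ if }\rho\le0.\tag{3.5}$$
The second bound is trivial for $|\rho|\ge\frac12$. For $|\rho|<\frac12$ it follows from $E[X\mid X\ge t]\le t+1/t\le2t$.

**Lemma 3.3.** *If the head $j$ is low, then $P\ge(\frac12-o(\lambda))z$.*

*Proof.* If $i$ is also low, then $Y_j\le\frac14$ gives $P\ge\frac34x\ge\frac34(1-\lambda)z$. So suppose that $i$ is not low.

If $\bar p\ge8\theta$, then $i$ is a middle vertex and $x\ge(\frac12+2\theta)p$. By (3.4), $P\ge x(1-2\theta)\ge p/2\ge z/2$.

Now let $\bar p<8\theta$, so that $z\ge p-q=1-o(1)$. Using $2x\le1$ and $y\le q+\lambda\tau$ in (3.4), we get
$$2P-z\ \ge\ (2x-p)+(qm-\rho\sigma)-\bar pq-2\lambda\tau.\tag{3.6}$$
We claim that $qm-\rho\sigma\ge-o(\lambda+\bar p)$. There are three cases.

- Let $\rho\le0$. By (3.1), $|\rho|\le\sqrt{\bar pq/(p\bar q)}\le2\sqrt{\theta\bar p}$. By (3.3) and (3.5), $qm\ge-O(\theta^{3/2}\sqrt{L\bar p})=-o(\sqrt{\lambda\bar p})$, which suffices.
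- Let $\rho>0$ and $q\le\bar p/t$. Then $m\ge0$ and $\rho\sigma\le q=o(\bar p)$.
- Let $\rho>0$ and $q>\bar p/t$. Then $\sigma\le q\sqrt t$, so $s:=\rho\sigma/q\le\min\{1,\rho\sqrt t\}$. By concavity, $m\ge\psi(s\sqrt t)\ge s\,\psi(\sqrt t)$. Since $\rho\sigma\le\bar p$, we get $qm-\rho\sigma\ge-(1-\psi(\sqrt t))\,\bar p=-o(\bar p)$.

Thus (3.6) gives $2P-z\ge(2x-p)-o(\lambda+\bar p)$. If $i$ is high, then $2x=p$ and $\bar p\le8\lambda$, and the lemma follows. If $i$ is a middle vertex, then $2x-p=p\bar p/(1+p)\ge\bar p/3$ and $\bar p>8\lambda$, so $2P\ge z$. □

**Lemma 3.4.** *If the head $j$ is not low, then $P\ge\big(\frac12+(\frac32-o(1))\lambda\big)z$.*

*Proof.* On middle and high vertices, $f(p)$ lies between $(1-4\lambda)\frac p{1+p}$ and $\frac p{1+p}$. If $i$ is not low, Lemma 3.1 and the formula $P=E[Y_i(1-Y_j)]$ therefore give $P\ge(1-4\lambda)(\frac12+\frac{\theta^2}{32})z$. This suffices because $\lambda=o(\theta^2)$.

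So let $i$ be low. Then $x\ge(1-\lambda)p$ and $y\le\min\{q,\frac12\}$.

If $\rho\le0$, then (3.1) gives $|\rho|\le\sqrt{p\bar q/(\bar pq)}\le\sqrt{2\theta/q}$. By (3.5), $ym\ge-2t\sqrt{2\theta}=-o(1)$. Hence
$$P\ge(1-o(1))\,p(1-y)\ge(1-o(1))\,p\bar q\ge(1-o(1))z.$$

Assume now that $\rho>0$, so $m\ge0$. If $j$ is a middle vertex, then $1-y\ge\frac12+2\lambda$, and $P\ge(1-\lambda)(\frac12+2\lambda)z$ as required. If $z\le(1-5\lambda)p$, then $P\ge(1-\lambda)p/2\ge(\frac12+2\lambda)z$.

There remains the critical case, in which $j$ is high and $z>(1-5\lambda)p$. Write
$$p=u\tau,\qquad\bar q=v\lambda,\qquad u>0,\quad0<v\le8.$$
We have $\rho\sigma=z-p\bar q\ge(1-13\lambda)p$ and $\sigma\le\sqrt{p\bar q}$. Since $\tau L=\pi\lambda^3$, it follows that
$$\rho\ge(1-13\lambda)\,\lambda\sqrt{\frac{\pi u}{Lv}}.\tag{3.7}$$
By (3.4),
$$\frac{2P}z\ge\frac{2P}p=\Big(1-\lambda+\frac\lambda u\Big)(1+\lambda v+qm)\ \ge\ (1-\lambda)\Big(1+\lambda\Big[\frac1u+v+\frac{qm}\lambda\Big]\Big).$$
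It suffices to show that the square bracket is at least $4-o(1)$. Recall that $q=1-o(1)$.

If $u>L$, then (3.3) and (3.7) give $\rho t=\Omega(\lambda\sqrt L)$, so $m\ge5\lambda$.

If $u\le L$, they give $\rho t\ge(1-o(1))\lambda\sqrt{2\pi u/v}$, so
$$m/\lambda\ge(1-o(1))\min\{4,\ 2\sqrt{u/v}\}.$$
The arithmetic–geometric mean inequality completes the proof:
$$\frac1u+v+\sqrt{\frac uv}+\sqrt{\frac uv}\ \ge\ 4.\tag{3.8}$$
□

Linear randomized rounding now balances the two kinds of arcs.

**Theorem 3.5.** *With the above parameters, Algorithm 2.1 runs in time $n^{\mathrm{poly}(1/\tau)}$ and has performance ratio at least $\frac12+(\frac34-o(1))\lambda$ as $\tau\to0$.*

*Proof.* We use (3.2) and $\eta\le\tau=o(\lambda)$. If $j$ is low, then $p\bar q\ge(1-\theta)z$, and Lemma 3.3 gives
$$\Pr[i\in S,\ j\notin S]\ge\Big(\frac{1-\nu}2+\nu-o(\lambda)\Big)z=\Big(\frac12+\frac34\lambda-o(\lambda)\Big)z.$$
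Otherwise Lemma 3.4 gives
$$\Pr[i\in S,\ j\notin S]\ge(1-\nu)\Big(\frac12+\frac32\lambda-o(\lambda)\Big)z=\Big(\frac12+\frac34\lambda-o(\lambda)\Big)z.$$
Now apply Lemma 2.2. □

## 4. Inapproximability of MAX τ-DICUT

Consider a regular weighted undirected graph on a vertex set $U$. Let $\mu$ be the uniform probability measure on $U$, and let $T$ be the random-walk operator, which is symmetric. Norms and inner products of functions are taken with respect to uniform probability measures, and $\|\cdot\|$ is the $L^2$ norm.

**SSEH** ([16]; cf. [13, Conjecture 2]). *For every $\xi>0$ there is $\delta>0$ such that it is NP-hard to distinguish between the following cases:*

(Y) *some $B\subseteq U$ with $\mu(B)=\delta$ has $\langle1_B,T1_B\rangle\ge(1-\xi)\delta$;*

(N) *every $B\subseteq U$ with $\mu(B)=\delta$ has $\langle1_B,T1_B\rangle\le\xi\delta$.*

We may assume that $\delta|U|$ is an integer and at least 2. A random set of measure $\delta$ then has $E\langle1_B,T1_B\rangle\ge\delta^2/2$, so we may also assume $\delta\le2\xi$.

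In case (N), for every $K\ge1$,
$$\langle1_{B'},T1_B\rangle\le16K^2\xi\delta\qquad\text{whenever }\mu(B),\mu(B')\le K\delta.\tag{4.1}$$
To see this, cut each of the two sets into at most $4K$ pieces of measure at most $\delta/2$. Any two pieces lie in a common set of measure $\delta$, to which (N) applies.

We fix a small $\tau$ first and choose $\xi$ afterwards. The symbol $o_\xi(1)$ denotes a quantity that tends to 0 as $\xi\to0$ with $\tau$ fixed, uniformly over the graphs, functions and Euclidean spaces involved.

Let $r$ be the largest even integer with $r\delta\le\tau-\tau^2$, and let $R=\lfloor\lambda/\delta\rfloor$. For small $\xi$ we have $r\delta\ge\tau/2$ and $r/R\le\tau/\lambda<1$. Define a random pair $(a,b)\in U^r\times U^R$ as follows.

1. Choose $a$ uniformly, and choose a uniformly random injection $\iota:[r]\to[R]$.
2. Independently for each $l\in[r]$, obtain $b_{\iota(l)}$ by one step of the walk from $a_l$.
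3. Choose the other coordinates of $b$ uniformly and independently.

Note that $b$ is uniform and independent of $\iota$.

The directed graph $G$ has a set $\mathcal A$ of vertices consisting of $N$ copies of each $a\in U^r$. It also has one vertex for each $b\in U^R$, a sink, and a bounded number of isolated vertices that make $\tau n$ an integer. We take $N$ polynomially large so that $|\mathcal A|\ge(1-\tau^2)n$. There are two kinds of arcs:

- an arc of weight $\Pr(a,b)/(\tau N)$ from each copy of $a$ to each $b$;
- an arc of weight $|U|^{-R}$ from each $b$ to the sink.

The construction takes polynomial time. In this section we do not rescale the weights.

For a vertex set $S$, let $F_S(a)$ be the fraction of the copies of $a$ that lie in $S$, and let $h(b)=\mathbf 1[b\notin S]$. Then
$$w(S)\le\frac1\tau E[F_S(a)h(b)]+1-E[h],\tag{4.2}$$
with equality if the sink is not in $S$.

**Lemma 4.1.** *In case (Y), $w^*\ge2-\lambda-3\tau$ for sufficiently small $\xi$.*

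*Proof.* Let $B$ be the set given by (Y). Put into $S$ all copies of the tuples $a$ that meet $B$, and all tuples $b$ that avoid $B$. These are at most $r\delta n+\tau^2n\le k$ vertices. Fill $S$ up to size $k$ from $\mathcal A$. This costs nothing, because no arc enters $\mathcal A$.

The tuple $a$ meets $B$ with probability at least $r\delta(1-r\delta)$. The probability that $a$ meets $B$ while $b$ avoids it is at most $r\xi\delta$. Also $E[h]\le R\delta\le\lambda$. Hence
$$w(S)\ge\frac{r\delta}\tau(1-\tau-\xi)+1-\lambda\ \ge\ (1-\tau)^2+1-\lambda-o_\xi(1).\qquad\square$$

For case (N) we use the orthogonal (Hoeffding) decomposition; see [14, Chapter 8]. For a symmetric function $F$ on $U^s$, it has the form
$$F(a)=\sum_{I\subseteq[s]}F_{|I|}(a_I),$$
where $F_d$ is symmetric and has mean zero in each variable. In particular $F_1(u)=E[F\mid a_1=u]-E[F]$.

The next lemma shows that the walk disperses the large values of $F_1$. We need it for vector-valued functions in order to apply it twice.

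**Lemma 4.2.** *Assume (N), and let $s\in\{r/2,r\}$. Let $F$ be a symmetric function from $U^s$ to the unit ball of a Euclidean space. Then $F_1=\varphi+\varphi'$, where $\varphi$ and $\varphi'$ have mean zero and, with $Z=\sum_{l\le s}\varphi(a_l)$,*
$$\sup|\varphi|=o_\xi(1),\qquad s\|T\varphi'\|^2=o_\xi(1),\qquad\|Z\|^2\le\langle F,Z\rangle.\tag{4.3}$$
*Moreover,*
$$\sqrt s\,\|TF_1\|\le2\|F\|_{4/3}+o_\xi(1).\tag{4.4}$$

*Proof.* Put $c=\xi^{1/24}$ and $B=\{u:|F_1(u)|>c\}$. By orthogonality, $s\|F_1\|^2\le1$. Hence $\mu(B)\le K\delta$ with $K=4/(\tau c^2)$.

Obtain $\varphi$ from $F_11_{U\setminus B}$, and $\varphi'$ from $F_11_B$, by subtracting the means. Then $\sup|\varphi|\le2c$, and
$$\langle F,Z\rangle=s\langle F_1,\varphi\rangle=s\|F_11_{U\setminus B}\|^2\ge s\|\varphi\|^2=\|Z\|^2.$$

Since $|F_1|\le2$, we have $\|T\varphi'\|\le2\|T1_B\|$. Put $\kappa=\xi^{1/3}$ and $B'=\{T1_B>\kappa\}$, so that $\mu(B')\le K\delta/\kappa$. By (4.1),
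$$\|T1_B\|^2\le\kappa\mu(B)+\langle1_{B'},T1_B\rangle\le\big(\kappa K+16K^2\xi/\kappa^2\big)\delta=o_\xi(1)\,\delta.$$
As $s\delta\le1$, this proves (4.3).

Let $\beta=\|Z\|$. Expanding the fourth moment gives $E|Z|^4\le3\beta^4+4c^2\beta^2$. So either $\beta\le2c$, or Hölder's inequality gives
$$\beta^2\le\|F\|_{4/3}\|Z\|_4\le\sqrt2\,\beta\,\|F\|_{4/3}.$$
Since $\sqrt s\,\|TF_1\|\le\beta+o_\xi(1)$, inequality (4.4) follows. □

**Lemma 4.3.** *Assume (N). Let $F:U^r\to[0,1]$ be symmetric with mean $\tau$, and let $\varphi$ be given by Lemma 4.2. Then*
$$r\|\varphi\|^2\le2\tau^2L+o_\xi(1),\qquad\binom r2\|T^{\otimes2}F_2\|^2\le32\,\tau^{3/2}+o_\xi(1).$$

*Proof.* For the first bound we follow the exponential-moment proof of the level-1 inequality (cf. [14, Chapter 5]). Let $\beta^2=r\|\varphi\|^2=\|Z\|^2$. By (4.3) and Jensen's inequality for the probability density $F/\tau$,
$$e^{\beta^2/\tau^2}\le E\Big[\frac F\tau\,e^{Z/\tau}\Big]\le\frac1\tau\big(E\,e^{\varphi/\tau}\big)^r\le\frac1\tau\exp\Big(\frac{(1+o_\xi(1))\beta^2}{2\tau^2}\Big).$$
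The last step uses $E\varphi=0$ and $\sup|\varphi|=o_\xi(1)$. Taking logarithms gives the first bound.

For the second, put $s=r/2$ and split $a=(a',a'')$ into halves. For fixed $a''$, the function $F(\cdot,a'')$ is symmetric on $U^s$. Define
$$\Gamma(a'')=\sqrt s\;T\big[(F(\cdot,a''))_1\big]\in L^2(U).$$
The function $\Gamma$ is symmetric, and by orthogonality it takes values in the unit ball of $L^2(U)$. Applying (4.4) for each $a''$ gives
$$\|\Gamma\|_{4/3}\le2\|F\|_{4/3}+o_\xi(1)\le2\tau^{3/4}+o_\xi(1).$$
Furthermore $\Gamma_1(u)=\sqrt s\,T[F_2(\cdot,u)]$. Applying (4.4) to $\Gamma$ now gives $s\|T^{\otimes2}F_2\|\le4\tau^{3/4}+o_\xi(1)$. Since $\binom r2\le2s^2$, the second bound follows. □

**Lemma 4.4.** *In case (N), $w^*\le1+\lambda+O(\tau^{1/12}\lambda)$ for sufficiently small $\xi$, with an absolute implied constant.*

*Proof.* Let $|S|=k$, so that $E[F_S]\le\tau/(1-\tau^2)$. Multiply $F_S$ by $1-\tau^2$, increase it within $[0,1]$ until its mean is $\tau$, and average it over all permutations of the coordinates. Call the result $F$. The first operation lowers the right side of (4.2) by at most $2\tau^2$. The second does not lower it, and the third does not change it.

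Put $Q(b)=E[F(a)\mid b]$, which has mean $\tau$. Then
$$w(S)\le1+\frac{E[(Q-\tau)h]}\tau+2\tau^2\le1+\frac{\|Q-\tau\|_1}{2\tau}+2\tau^2.\tag{4.5}$$

Since $T$ is symmetric, $Q(b)=E_\iota\,(T^{\otimes r}F)(b_{\iota(1)},\dots,b_{\iota(r)})$. So $Q-\tau$ is the orthogonal sum, over $1\le d\le r$, of
$$Q^{(d)}(b)=\frac{\binom rd}{\binom Rd}\sum_{J\subseteq[R],\ |J|=d}(T^{\otimes d}F_d)(b_J).$$
As $\binom rd/\binom Rd\le(r/R)^d$,
$$\|Q^{(d)}\|^2\le\Big(\frac\tau\lambda\Big)^d\binom rd\|T^{\otimes d}F_d\|^2.$$
We have $\sum_d\binom rd\|F_d\|^2=\|F\|^2\le\tau$, and $\lambda\ge\tau^{1/3}$ for small $\tau$. Together with Lemma 4.3, this yields
$$\Big\|\sum_{d\ge2}Q^{(d)}\Big\|\le6\,\frac\tau\lambda\,\tau^{3/4}+\Big(\frac\tau\lambda\Big)^{3/2}\tau^{1/2}+o_\xi(1)\le7\tau^{1/12}\cdot\lambda\tau+o_\xi(1).\tag{4.6}$$

It remains to estimate
$$Q^{(1)}(b)=\frac rR\sum_{l\le R}(T\varphi)(b_l)+\frac rR\sum_{l\le R}(T\varphi')(b_l).$$
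By (4.3), the second term has norm $o_\xi(1)$. The first is a sum of independent mean-zero variables, each bounded by $o_\xi(1)$. By Lemma 4.3 its variance is at most
$$\frac\tau\lambda\cdot2\tau^2L+o_\xi(1)=2\pi\lambda^2\tau^2+o_\xi(1).$$

By the $L^1$ Berry–Esseen theorem [10], a sum of independent mean-zero variables bounded by $c$, with total variance $\omega^2$, has expected absolute value at most $\sqrt{2/\pi}\,\omega+O(c)$. Hence $\|Q^{(1)}\|_1\le2\lambda\tau+o_\xi(1)$. Substituting this and (4.6) in (4.5) proves the lemma. □

By Lemmas 4.1 and 4.4, the optimum in case (N) divided by the optimum in case (Y) is at most
$$\frac{1+\lambda+O(\tau^{1/12}\lambda)}{2-\lambda-3\tau}=\frac12+\frac34\lambda+O(\tau^{1/12}\lambda).$$
Together with Theorem 3.5, this gives the main result.

**Theorem 4.5.** *Assume SSEH. There is an absolute constant $C$ such that, for every sufficiently small fixed rational $\tau$, it is NP-hard to approximate MAX τ-DICUT within $\frac12+(\frac34+C\tau^{1/12})\lambda$. If moreover $\mathrm{NP}\not\subseteq\mathrm{BPP}$, then the supremum $\alpha(\tau)$ of the performance ratios of randomized polynomial-time algorithms satisfies*
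$$\alpha(\tau)=\frac12+\Big(\frac34+o(1)\Big)\Big(\frac{\tau\ln(1/\tau)}\pi\Big)^{1/3}\qquad\text{as }\tau\to0.$$

## 5. Discussions

The two bounds meet because the reduction realizes the equality case $u=v=1$ of (3.8). In the solution of Lemma 4.1, about a $\tau$ fraction of the tuples $a$ lie inside $S$, and about a $\lambda$ fraction of the tuples $b$ lie outside. A larger second fraction would reduce the weight collected at the sink. A smaller one would create a stronger correlation for the Gaussian rounding to exploit.

Theorem 3.2 covers the values of $\tau$ that are not small. Hence, under the assumptions of Theorem 4.5, $\alpha(\tau)-\frac12$ lies between two positive constant multiples of $(\tau\ln(1/\tau))^{1/3}$ for all rational $\tau\in(0,\frac12]$. The constant $\frac34$ is established only in the limit $\tau\to0$. We do not determine $\alpha(\tau)$ at any single value, and we do not improve the known ratios at $\tau=\frac12$.

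The Lasserre hierarchy is used only to concentrate $|S|$ in Lemma 2.2. The estimates of Section 3 need only the constraints (2.1), which are among the triangle inequalities of the relaxation in [11, 20]. It would be interesting to know whether that relaxation, adapted to size $k$, can be rounded to the same ratio. This would make the exponent of the running time independent of $\tau$.
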